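\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bf The fastest rates of discrimination by the largest order statistics in families with monotone likelihood ratio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider one-parameter families with infinite right endpoint, monotone likelihood ratio above some level, and log-probability of exceeding that level of bounded variation in the parameter. Only the $k_n=o(n)$ largest of $n$ observations are available. Let $\delta_n\ge n^{-c}$ for some $c<1$. We prove that some such family admits accuracy $\delta_n$ on a parameter set of positive measure if and only if
$$\sum_n\frac1n\,\min_{i\le n}\,\min\bigl(\sqrt{k_i}\,\delta_i,\ i\delta_i^2\bigr)=\infty .$$
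When $k_n$ is a power of $\ln n$ or of $n$, we also find the exact limit for the conditional likelihood ratio of Rodionov (2016). For slowly varying $\psi$, it can be locally asymptotically normal on a set of positive measure at the rate $1/(\sqrt{k_n}\,\psi(\ln n))$ if and only if $\int^\infty ds/(s\psi(s))=\infty$.
\end{abstract}

\section{Introduction.}

A tail model is usually fitted to the $k_n$ largest of $n$ independent observations. It is natural to ask how close two values of its parameter may be if these observations are to tell them apart. Rodionov (2016) studied this question for densities $f(x,\gamma)=\exp(-S(x,\gamma))$ with infinite right endpoint. Write $\overline F=1-F$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics. His statistic is the conditional likelihood ratio
\begin{equation}\label{R}
R_n(\gamma,\theta)=\prod_{i=0}^{k_n-1}\frac{f(X_{(n-i)},\theta)/\overline F(X_{(n-k_n)},\theta)}{f(X_{(n-i)},\gamma)/\overline F(X_{(n-k_n)},\gamma)} .
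\end{equation}
Under regularity conditions on $S$, his two theorems give the limit $N(-u^2/2,u^2)$ for $\ln R_n(\gamma,\gamma+ut_n)$, where
\begin{equation}\label{t}
t_n=\frac1{\sqrt{k_n}}\,\frac{S_x(a_n,\gamma)}{S_{x\gamma}(a_n,\gamma)},\qquad \overline F(a_n,\gamma)=\frac{k_n}n .
\end{equation}
The first theorem has $k_n\sim(\ln n)^\varepsilon$, $\varepsilon<2$. The second has $k_n\sim n^\varepsilon$ and involves a deterministic centring.

For the normal and log-normal families, $\sqrt{k_n}\,|t_n|$ is of order $1$. For his other three examples, $S\approx(\ln x)^\gamma$, $x^\gamma$ and $e^{\gamma x}$, it is of order $1/\ln\ln n$, although these tails are very different. Formula (\ref{t}) shows no evident barrier at this order. One could hope to gain a power of $\ln n$, or more, by taking a lighter tail or a sharper dependence on $\gamma$.

We show that there is a barrier, and we locate it. Our main assumption is that the likelihood ratio is monotone in the tail, as it is in all five examples. No smoothness and no domain of attraction are required; the precise conditions are M1--M3 below. Call a rate attainable if some such family attains it on a set of parameters of positive measure. The following are special cases of our results, with $b\ge0$.
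\begin{itemize}
\item In both of Rodionov's ranges of $k_n$, the normal limit for $\ln R_n$ is attainable at the rate $k_n^{-1/2}(\ln\ln n)^{-b}$ if and only if $b\le1$. So his Weibull rate cannot be improved even by a power of $\ln\ln n$.
\item If any procedure based on the $k_n\le n/\ln^2n$ largest observations is allowed, the rate $k_n^{-1/2}(\ln n)^{-1}(\ln\ln n)^{-b}$ is attainable if and only if $b\le1$.
\item For $n/\ln n\le k_n=o(n)$ the answer no longer depends on $k_n$: the rate $(n\ln n\,(\ln\ln n)^b)^{-1/2}$ is attainable if and only if $b\le1$. Location families with log-concave tail do not reach even $b=0$, so here the extremal families must be of another kind.
\end{itemize}

The information in extreme order statistics was studied through limit experiments by Janssen and Marohn (1994). Falk (1995) proved local asymptotic normality for families close to generalized Pareto ones, and observed that the threshold order statistic can carry almost all the information. Rodionov (2022, 2023) gave consistent tests between separated classes of tails. Extreme order statistics of ordered families also appear in auction theory. Milgrom (1979) found when the winning bid reveals the parameter in the limit, and Hong and Shum (2004) computed rates for two particular information structures. Di Tillio, Ottaviani and S{\o}rensen (2021, 2026) compared the informativeness of order statistics across sample sizes and described its limit. As far as we know, a criterion for the rates attainable over the whole class of families has not been given before.

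Two classical ideas are used. One is that a lower bound should be sought at almost every parameter (Le Cam (1953)). The other is the test of Osgood (1898) for uniqueness of solutions of a differential equation. Here $\gamma$ plays the part of time: if the tail responds too quickly to $\gamma$, then $\overline F(x,\gamma)$ reaches zero at a finite $x$. The rate $(n\ln n)^{-1/2}$ is familiar for densities that vanish linearly at a moving finite endpoint (Woodroofe (1972)).

\section{Main results.}

Let $\gamma\in[0,1]$. We impose the following conditions.
\begin{enumerate}
\item[\bf M1] There is $x_0$ such that every $F(\cdot,\gamma)$ has a positive density $f(x,\gamma)$ on $(x_0,\infty)$.
\item[\bf M2] For $\gamma<\theta$ the ratio $f(x,\theta)/f(x,\gamma)$ is nondecreasing on $(x_0,\infty)$.
\item[\bf M3] The function $\ln\overline F(x_0,\gamma)$ has bounded variation on $[0,1]$.
\end{enumerate}

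\begin{remark}\rm
In the setting of (\ref{t}), conditions A2 and B3 of Rodionov (2016) require $S_{x\gamma}(x,\gamma)\ne0$ for $x>x_1(\gamma)$. Suppose that $S$ is $C^2$ on a half-strip and $x_1$ is bounded, as in his examples on compact parameter intervals. Then M1 and M2 hold for large $x_0$, after reversing the parameter if necessary. So does M3, because $\ln\overline F=-S-\ln(f/\overline F)$ and, by M2, the hazard rate $f/\overline F$ is monotone in $\gamma$. If $x_1$ is not bounded, the same holds locally on a dense open set of parameters. This follows from Baire's theorem for the closed sets $\{\gamma:\pm S_{x\gamma}(x,\gamma)\ge0\text{ for all }x\ge j\}$.
\end{remark}

Denote by $P_{n,\gamma}$ the law of $(X_{(n-k_n+1)},\dots,X_{(n)})$, and put $\|P-Q\|=\sup_A|P(A)-Q(A)|$. An estimator is a measurable function of this vector. ``Almost every'' refers to Lebesgue measure.

\begin{theorem}
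Let $1\le k_n\le n$ and $k_n/n\to0$. Let $\delta_n>0$ satisfy $\delta_n\ge n^{-c}$ for some $c\in(0,1)$ and all large $n$. Put
$$w_n=\min_{i\le n}\,\min\bigl(\sqrt{k_i}\,\delta_i,\ i\delta_i^2\bigr).$$
{\rm(a)} Suppose $\sum_nw_n/n<\infty$, and let the family satisfy M1--M3. Then for almost every $\gamma$ and all $M>0$,
\begin{equation}\label{test}
\liminf_{n\to\infty}\ \sup_{|\theta-\gamma|\le M\delta_n}\|P_{n,\theta}-P_{n,\gamma}\|=0 .
\end{equation}
Also, for any estimators $\widehat\gamma_n$, almost every $\gamma$ and all $M>0$,
\begin{equation}\label{est}
\liminf_{n\to\infty}P_{n,\gamma}\bigl(|\widehat\gamma_n-\gamma|\le M\delta_n\bigr)=0 .
\end{equation}
{\rm(b)} Suppose $\sum_nw_n/n=\infty$. Then there is a family with $S\in C^\infty(\mathbb R\times[0,1])$ satisfying M1--M3 for every $x_0$, and there are estimators, each using at most two of the $k_n$ largest observations, such that for all $\eta>0$,
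$$\sup_{\gamma\in[0,1]}P_{n,\gamma}\bigl(|\widehat\gamma_n-\gamma|>\eta\delta_n\bigr)\to0 .$$
\end{theorem}

Neither $k_n$ nor $\delta_n$ has to be monotone, and $k_n$ may be bounded. Relation (\ref{test}) says that, along a subsequence depending on $\gamma$, the power of any test exceeds its size by only $o(1)$.

Here is the scheme of the proof. Fix a high level $x$. The function $\gamma\mapsto-\ln P_\gamma(X>x\mid X>x_0)$ is monotone, finite and everywhere large. Consider the interval on which it lies between $m$ and $m+1$, and a sample size $n\le e^{m/2}$. Lemma 2 splits this interval into few cells of almost indistinguishable hypotheses. Discrimination at distance $\delta_n$ is possible only near the ends of the cells, and the total length of these zones is controlled by a remainder of the series. For (b), we define $\overline F$ by a differential equation in $\gamma$. Divergence of the series provides barriers which make the solution a proper survival function.

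\begin{remark}\rm
Part (a) fails if the endpoint moves: for the uniform law on $[0,1+\gamma]$ the maximum has accuracy $1/n$. It also fails if M2 is weakened to stochastic ordering. Take $X=\gamma+2\nu+\sigma_\nu\xi$, with $\nu$ geometric and $\xi$ an independent standard normal variable. If $\sigma_j\downarrow0$ fast enough, then $X_{(n)}$ modulo $2$ gives $\gamma$ at any prescribed rate. Finally, the lower limits cannot be replaced by limits. Apply (b) with $k_n=1$ to a nonincreasing sequence that equals $n^{-c}$ except on a sequence of very long plateaus. The resulting family has accuracy $n^{-c}$ for infinitely many $n$.
\end{remark}

The statistic (\ref{R}) conditions on the threshold, and this changes the criterion by a factor $\ln n$. We set $R_n=1$ if $X_{(n-k_n)}\le x_0$.

\begin{theorem}
Let $k_n\sim(\ln n)^\varepsilon$ with $\varepsilon>0$, or $k_n\sim n^\varepsilon$ with $0<\varepsilon<1$. Let $\psi$ be positive, continuous and slowly varying at infinity, and put $\delta_n=1/(\sqrt{k_n}\,\psi(\ln n))$.

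\noindent{\rm(a)} If $\int^\infty ds/(s\psi(s))<\infty$, then for every family satisfying M1--M3, almost every $\gamma$ and all $M>0$,
$$\liminf_{n\to\infty}\ \sup_{|\theta-\gamma|\le M\delta_n}E_\gamma|R_n(\gamma,\theta)-1|=0 .$$
{\rm(b)} If the integral diverges, then there is a location family in the Gumbel domain of attraction, satisfying M1--M3, such that for all $\gamma$ and $u$, under $P_\gamma$,
$$\ln R_n(\gamma,\gamma+u\delta_n)\xrightarrow{d}N(-u^2/2,u^2).$$
In this family $X_{(n-k_n)}-c_n=\gamma+O_P(\delta_n/\ln n)$ for some constants $c_n$.
\end{theorem}

\begin{remark}\rm
In case (a), $\ln R_n\to0$ in probability along a subsequence, so no deterministic centring gives a nondegenerate limit. The divergent side contains $\psi(s)=\ln s\,\ln_2s\cdots\ln_{m-1}s$ for every $m\ge2$, where $\ln_j$ is the $j$-fold logarithm. This is the rate which (\ref{t}) assigns to $S(x,\gamma)=\exp_m(x-\gamma)$, the $m$-fold exponential.
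\end{remark}

For $n/\ln n\le k_n=o(n)$ and $\delta_n=(n\ln n)^{-1/2}$ we have $w_n\asymp1/\ln n$, so Theorem 1(b) applies. The next theorem shows that location families like those of Theorem 2(b) cannot serve there.

\begin{theorem}
Let $f(x,\gamma)=\exp(-S(x-\gamma))$, where $S$ is finite and convex on a half-line $[x_1,\infty)$, and let $k_n/n\to0$. Then (\ref{test}) holds with $\delta_n=(n\ln n)^{-1/2}$ for every $\gamma$ and $M$.
\end{theorem}

\section{Auxiliary lemmas}

We use three standard facts.
\begin{itemize}
\item The Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, satisfies $\|P^n-Q^n\|\le\sqrt n\,H(P,Q)$.
\item Given $X_{(n-k)}=q>x_0$, the $k$ larger observations are distributed as an ordered sample from the law of $X$ given $X>q$ (de Haan and Ferreira (2006), Lemma 3.4.1).
\item If $U_{(i)}$ is the $i$th smallest of $n$ independent uniform variables, then the family
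\begin{equation}\label{tight}
\bigl\{\sqrt i\,\ln(nU_{(i)}/i):\ 1\le i\le n<\infty\bigr\}\quad\text{is tight.}
\end{equation}
This follows by writing $U_{(i)}$ as a ratio of partial sums of exponential variables.
\end{itemize}

\begin{lemma}
Let $F_1$ and $F_2$ have densities $f_1$ and $f_2$ on $(z,\infty)$, where $\overline F_1(z)=Kk/n\le1/2$ and $K\ge2$. Put $A=\int_z^\infty(\sqrt{f_1}-\sqrt{f_2})^2$. Then the total variation distance between the two laws of the $k$ largest of $n$ observations is at most $4/K+3\sqrt{nA}$.
\end{lemma}
\textbf{Proof.} Put $\alpha_i=\overline F_i(z)$. The triangle inequality in $L^2$ gives $|\sqrt{\alpha_1}-\sqrt{\alpha_2}|\le\sqrt A$. Hence
$$(\sqrt{1-\alpha_1}-\sqrt{1-\alpha_2})^2\le2(\alpha_1-\alpha_2)^2\le8A .$$
So the two laws of $\max(X,z)$ have $H^2\le9A$, and the two samples censored at $z$ can be coupled to differ with probability at most $3\sqrt{nA}$. If they coincide and at least $k$ observations exceed $z$, the $k$ largest observations coincide. By Chebyshev's inequality, fewer than $k$ exceed $z$ in the first sample with probability at most $K/(K-1)^2\le4/K$. $\blacksquare$

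\medskip
For the rest of this section assume M1--M3. Put $p(\gamma)=\overline F(x_0,\gamma)$. By M3, $p_*=\inf p>0$. For $y>x_0$ let
$$g_\gamma(y)=\frac{f(y,\gamma)}{p(\gamma)},\quad G_\gamma(y)=\frac{\overline F(y,\gamma)}{p(\gamma)},\quad h_\gamma=\frac{g_\gamma}{G_\gamma},\quad\Lambda(y,\gamma)=-\ln G_\gamma(y)=\int_{x_0}^yh_\gamma .$$
For $\gamma<\theta$ the ratio $r=g_\theta/g_\gamma$ is nondecreasing, so $r\le G_\theta/G_\gamma$, that is, $h_\theta\le h_\gamma$. Therefore
\begin{equation}\label{mon}
\Lambda(y,\gamma)-\Lambda(y,\theta)\ \text{ is nonnegative and nondecreasing in }y .
\end{equation}
In particular $\Lambda(x,\cdot)$ is nonincreasing, and its minimum $\Lambda(x,1)$ tends to infinity with $x$. It is finite because the right endpoint is infinite.

The next lemma bounds the information in the largest observations by the increments of two monotone functions of the parameter.

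\begin{lemma}
Let $k_n/n\to0$. There is a bounded nondecreasing function $D$ on $[0,1]$ with the following property. For every $\eta\in(0,1)$ there are $C_\eta$ and $n_\eta$ such that, if $n\ge n_\eta$, $x>x_0$, $\gamma<\theta$,
$$\Delta=\Lambda(x,\gamma)-\Lambda(x,\theta)\le1\quad\text{and}\quad d=D(\theta)-D(\gamma),$$
then
$$\|P_{n,\theta}-P_{n,\gamma}\|\le\eta+C_\eta\Bigl(\min(k_n\Delta^2,\,n\Delta d)+k_nd^2+ne^{-\Lambda(x,\theta)}\Bigr)^{1/2}.$$
\end{lemma}
\textbf{Proof.} The function $s\mapsto G_\theta(G_\gamma^{-1}(s))-s$ is concave on $[0,1]$ by M2, and it vanishes at both ends. Its maximum is $\tau=\frac12\int|g_\theta-g_\gamma|$, so its value at $s$ is at least $\tau\min(s,1-s)$. Put $B(\gamma)=G_\gamma(x_0+1)$ and $\kappa=\min(B(0),1-B(1))>0$. Taking $s=B(\gamma)$ gives $\tau\le(B(\theta)-B(\gamma))/\kappa$. Define
$$D(\gamma)=B(\gamma)/\kappa+{\rm Var}_{[0,\gamma]}\ln p ,$$
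where Var is the total variation. Then $\tau\le d$ and $|\sqrt{p(\theta)}-\sqrt{p(\gamma)}|\le d$.

Let $K=4/\eta$, and let $n$ be so large that $Kk_n/n\le p_*/2$. Define $z$ by $\overline F(z,\gamma)=Kk_n/n$, so that $G_\gamma(z)\le Kk_n/(np_*)\le1/2$. For $z\le y\le x$, monotonicity of $r$ and (\ref{mon}) give
$$r(y)\le\frac{G_\theta(x)}{G_\gamma(x)}=e^\Delta,\qquad r(y)\ge\frac{1-G_\theta(z)}{1-G_\gamma(z)}\ge\frac{1-e^\Delta G_\gamma(z)}{1-G_\gamma(z)}\ge2-e^\Delta .$$
Thus $|r(y)-1|\le2\Delta$ for these $y$. Using $(\sqrt r-1)^2\le(r-1)^2$ up to $x$, we obtain
$$\int_z^\infty(\sqrt{g_\theta}-\sqrt{g_\gamma})^2\le\min\bigl(4\Delta^2G_\gamma(z),\,4\Delta\tau\bigr)+2G_\theta(x).$$
If $z>x$, the last term alone is a bound. Finally,
$$\int_z^\infty\bigl(\sqrt{f(y,\theta)}-\sqrt{f(y,\gamma)}\bigr)^2dy\le2\int_z^\infty(\sqrt{g_\theta}-\sqrt{g_\gamma})^2+2d^2G_\gamma(z),$$
and Lemma 1 completes the proof. $\blacksquare$

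\medskip
Let $H_q(\gamma,\theta)$ be the Hellinger distance between the laws of $X$ given $X>q$ under $\gamma$ and under $\theta$. We need a bound which is linear in the hazard rates, so that it can be summed over thresholds.

\begin{lemma}
There is an absolute constant $C$ such that for all $\gamma,\theta\in[0,1]$ and $x_0<q<x$ with $\Lambda(q,\gamma)\ge1$,
$$H_q(\gamma,\theta)\le C\int_{x_0}^xe^{-|\Lambda(y,\gamma)-\Lambda(q,\gamma)|/4}\,|h_\theta(y)-h_\gamma(y)|\,dy+Ce^{-(\Lambda(x,\gamma)-\Lambda(q,\gamma))/4}.$$
\end{lemma}
\textbf{Proof.} For integers $i\ge-1$ define $y_i$ by $\Lambda(y_i,\gamma)=\Lambda(q,\gamma)+i$, and put
$$\Delta_i=\int_{y_i}^{y_{i+1}}|h_\theta-h_\gamma|,\qquad Q(y)=\left(\frac{G_\gamma(y)G_\theta(y)}{G_\gamma(q)G_\theta(q)}\right)^{1/2}.$$
Since $-2Q'=(h_\gamma+h_\theta)Q$, we have the standard identity
\begin{equation}\label{hel}
H_q^2=2-2\int_q^\infty\sqrt{h_\gamma h_\theta}\,Q=\int_q^\infty(\sqrt{h_\theta}-\sqrt{h_\gamma})^2Q .
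\end{equation}
Let $\rho=h_\theta/h_\gamma$. The ratio $r=g_\theta/g_\gamma$ is monotone, so
$$|\rho(y)-1|\,G_\theta(y)=|r(y)G_\gamma(y)-G_\theta(y)|=\int_y^\infty|r(s)-r(y)|\,g_\gamma(s)\,ds$$
is nonincreasing in $y$. Hence, for $i\ge0$ and $y_{i-1}<y'<y_i<y<y_{i+1}$,
$$|\rho(y)-1|\le|\rho(y')-1|\,e^{2+\Delta_{i-1}+\Delta_i}.$$
Integrate against $h_\gamma(y')\,dy'$, which has mass $1$ on $(y_{i-1},y_i)$. This gives $|\rho(y)-1|\le\Delta_{i-1}e^{2+\Delta_{i-1}+\Delta_i}$. Now $(\sqrt\rho-1)^2\le|\rho-1|\min(1,|\rho-1|)$. Treating the cases $\Delta_{i-1}+\Delta_i\le1$ and $\Delta_{i-1}+\Delta_i>1$ separately, we get
$$\int_{y_i}^{y_{i+1}}(\sqrt{h_\theta}-\sqrt{h_\gamma})^2\le e^3(\Delta_{i-1}+\Delta_i)^2 .$$
Put $m=\lfloor\Lambda(x,\gamma)-\Lambda(q,\gamma)\rfloor$. We have $Q(y_i)\le e^{-i/2}$ for $i\ge0$, and the part of the last integral in (\ref{hel}) beyond $y_m$ is at most $2Q(y_m)$. Therefore
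$$H_q^2\le e^3\sum_{i=0}^{m-1}e^{-i/2}(\Delta_{i-1}+\Delta_i)^2+2e^{-m/2}.$$
Taking square roots term by term proves the lemma. $\blacksquare$

\section{Proofs}

{\bf The proof of Theorem 1(a).}

\medskip
Multiplying $\delta_n$ by an integer $M$ multiplies $w_n$ by at most $M^2$, so it suffices to treat $M=1$. The sequence $w_n$ is nonincreasing. By condensation, the numbers $\omega_m=w_{\lfloor e^{m/2}\rfloor}$ are summable. Choose $n(m)\le e^{m/2}$ such that
$$\min(\sqrt{k_n}\,\delta_n,\,n\delta_n^2)=\omega_m\quad\text{at }n=n(m).$$
Since $\omega_m\to0$, we have $n(m)\to\infty$. Since $n\delta_n\ge1$ for large $n$, we also have $\delta_{n(m)}\le\omega_m$ for large $m$.

Fix $\eta\in(0,1)$ and an integer $N$. For a large $x$, partition $[0,1]$ into the intervals
\begin{equation}\label{blocks}
\Gamma_m=\{\gamma:\ m\le\Lambda(x,\gamma)<m+1\},\qquad m\ge m_0(x)=\lfloor\Lambda(x,1)\rfloor .
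\end{equation}
Empty intervals are ignored, and single points are allowed. Let $d_m$ be the oscillation of $D$ on $\Gamma_m$. Then $\sum d_m\le\bar d:=D(1)-D(0)$. With $n=n(m)$ and a constant $A$ to be chosen, put
$$j_m=1+\bigl\lfloor A\sqrt{\min(k_n,nd_m)}\bigr\rfloor .$$
Both $\Lambda(x,\cdot)$ and $D$ are monotone. So we can split $\Gamma_m$ into at most $2j_m$ intervals, called cells, on which their oscillations are at most $1/j_m$ and $d_m/j_m$ respectively. For $\gamma<\theta$ in one cell, the quantities in Lemma 2 satisfy
$$\min(k_n\Delta^2,n\Delta d)\le A^{-2},\qquad k_nd^2\le(\bar d+\bar d^{\,2})A^{-2},\qquad ne^{-\Lambda(x,\theta)}\le e^{-m/2}.$$
Thus we can fix $A$, independently of $x$, so that for all large $x$ we have $n(m)\ge N$ and
\begin{equation}\label{cell}
\|P_{n(m),\theta}-P_{n(m),\gamma}\|\le2\eta\quad\text{whenever $\gamma,\theta$ lie in one cell of }\Gamma_m .
\end{equation}

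Let $\Sigma(x)$ be the sum of $\delta_{n(m)}$ over all cells. By the choice of $n=n(m)$,
$$\delta_n\sqrt{\min(k_n,nd_m)}\le\omega_m+\sqrt{\omega_md_m}.$$
The Cauchy--Schwarz inequality gives, as $x\to\infty$,
$$\Sigma(x)\le2(1+A)\sum_{m\ge m_0(x)}\omega_m+2A\Bigl(\bar d\sum_{m\ge m_0(x)}\omega_m\Bigr)^{1/2}\to0 .$$

Consider the set of $\gamma$ for which the supremum in (\ref{test}) exceeds $2\eta$ for all $n\ge N$. It does not depend on $x$. By (\ref{cell}), each of its points is within $\delta_{n(m)}$ of an end of its cell. So its outer measure is at most $2\Sigma(x)$, and hence is zero. A countable union over $\eta$ and $N$ proves (\ref{test}).

Now consider the set of $\gamma$ for which the probability in (\ref{est}) exceeds $3\eta$ for all $n\ge N$. Fix a point $\theta$ in a cell of $\Gamma_m$, and let $n=n(m)$. By (\ref{cell}), every point $\gamma$ of our set in this cell satisfies $P_{n,\theta}(|\widehat\gamma_n-\gamma|\le\delta_n)>\eta$. The integral of the left side over $\gamma$ is at most $2\delta_n$. By Markov's inequality the whole set has outer measure at most $2\Sigma(x)/\eta$, and (\ref{est}) follows in the same way. $\blacksquare$

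\bigskip\noindent
{\bf The proof of Theorem 1(b).}

\medskip
{\it Step 1: the barriers.} Put $a=(1-c)/2$, and take $N_0$ such that $n\delta_n\ge n^{2a}$ for $n\ge N_0$. Choose a nondecreasing $C^\infty$ function $W$ on $[0,\infty)$ with $W(j)=1+1/w_{\lceil e^{(j+1)/a}\rceil}$ at the integers. Monotonicity of $w_n$ and condensation give
\begin{equation}\label{W}
W\ge1,\qquad W(a\ln n)\ge\frac1{w_n},\qquad\int_0^\infty\frac{ds}{W(s)}=\infty .
\end{equation}

We define integers $N_m$ and smooth positive functions $b_m$, $V_m$ on $[0,1]$ by induction, starting from $b_0\equiv1$. At step $m\ge1$ put $\beta_m=b_{m-1}(0)$, and choose $N_m>N_{m-1}$ with
\begin{equation}\label{N}
N_m^a\ge m^2/\beta_m,\qquad N_m\ge1+\sum_{i<m}\max V_i .
\end{equation}
Define $L_m$, $b_m$ and $V_m$ by
$$\int_{\ln(2/\beta_m)}^{L_m(\gamma)}\frac{ds}{W(s)}=2N_m(1-\gamma),\qquad b_m=e^{-L_m},\qquad V_m=N_mW(L_m).$$
The divergence in (\ref{W}) guarantees that $L_m$ exists on all of $[0,1]$, however large $N_m$ is. We have
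\begin{equation}\label{b}
b_m'=2V_mb_m,\qquad0<b_m\le\beta_m/2\le b_{m-1}/2,\qquad V_m\ge N_m .
\end{equation}

{\it Step 2: the family.} Fix a concave nondecreasing $C^\infty$ function $\chi$ on $[0,\infty)$ such that $\frac12\min(s,1)\le\chi(s)\le\min(s,1)$ and $\chi(s)=1$ for $s\ge2$. For $0<z\le1$ put
$$J(z,\gamma)=(1-z)\sum_{m\ge1}\bigl(b_{m-1}(\gamma)-b_m(\gamma)\bigr)\,\chi\!\left(\frac{V_m(\gamma)\,z}{b_{m-1}(\gamma)}\right).$$
If $N_mz\ge2$, the terms with index at least $m$ add up to $b_{m-1}(\gamma)$. Hence $J$ is $C^\infty$ on $(0,1]\times[0,1]$. The sum is concave and nondecreasing in $z$, so $J$ is concave in $z$. Keeping one term gives, for every $j\ge1$,
\begin{equation}\label{low}
J(z,\gamma)\ge\tfrac18\min\bigl(V_j(\gamma)z,\ b_{j-1}(\gamma)\bigr),\qquad z\le1/2 .
\end{equation}
On the other hand, $J(z,\gamma)\le z\sum_{i\le m}V_i(\gamma)+b_m(\gamma)$. By (\ref{N}) and (\ref{b}),
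\begin{equation}\label{up}
J(b_m(\gamma),\gamma)\le b_m(\gamma)\bigl(V_m(\gamma)+N_m\bigr)\le b_m'(\gamma).
\end{equation}

For $x\in\mathbb R$ define $\overline F(x,\gamma)$ as the solution of
$$\partial_\gamma\overline F=J(\overline F,\gamma),\qquad\overline F(x,0)=1/(1+e^x).$$
Since $J>0$ for $z<1$ and $J(1,\gamma)=0$, the solution exists on $[0,1]$, increases in $\gamma$ and stays below $1$. It is $C^\infty$ in $(x,\gamma)$ and tends to $1$ as $x\to-\infty$. By (\ref{up}) and the comparison principle, $\overline F(x,0)\le b_m(0)$ implies $\overline F(x,\gamma)\le b_m(\gamma)\le2^{-m}$. Thus $\overline F(x,\gamma)\to0$ as $x\to\infty$. Differentiating the equation in $x$, we see that $f=-\partial_x\overline F$ is positive and
$$\partial_\gamma\ln f(x,\gamma)=J_z(\overline F(x,\gamma),\gamma).$$
By concavity the right side is nondecreasing in $x$. So $f(\cdot,\gamma)$ are smooth probability densities satisfying M1--M3 for every $x_0$.

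\smallskip
{\it Step 3: at each parameter, one of two order statistics is sensitive.} Let $N_m\le n<N_{m+1}$, $m\ge1$, and put
$$\zeta=n\delta_n\beta_m/m\ge1,\qquad\nu=\min(k_n,\lfloor\zeta^2\rfloor).$$
For $i\in\{1,\nu\}$ define the increasing functions
$$T_i(\theta)=\sqrt i\,\ln\frac{n\overline F(X_{(n-i+1)},\theta)}{i},$$
and let $T=T_1+T_\nu$. Fix $K>0$. We claim that, for large $n$,
\begin{equation}\label{slope}
T'(\theta)\ge\frac{e^{-5K}m}{16\,\delta_n}\quad\text{whenever }T_1(\theta)\le5K\text{ and }T_\nu(\theta)\le5K .
\end{equation}
Indeed, $T_i(\theta)\le5K$ gives $\overline F(X_{(n-i+1)},\theta)\le e^{5K}i/n$, which is at most $1/2$ for large $n$. So by (\ref{low}), for every $j\ge1$,
\begin{equation}\label{Ti}
T_i'(\theta)\ge\frac{e^{-5K}}8\min\Bigl(\sqrt i\,V_j(\theta),\ \frac{n\,b_{j-1}(\theta)}{\sqrt i}\Bigr).
\end{equation}

Suppose first that $b_m(\theta)\le n^{-a}$. Then $V_m(\theta)\ge N_m/w_n$ by (\ref{W}). Take $i=\nu$ and $j=m$. The second entry of the minimum in (\ref{Ti}) is at least $n\beta_m/\zeta=m/\delta_n$. If $\nu=k_n$, the first entry is at least $N_m/\delta_n\ge m/\delta_n$, because $w_n\le\sqrt{k_n}\,\delta_n$. Otherwise $\sqrt\nu\ge\zeta/2$, and $w_n\le n\delta_n^2$ shows that the first entry is at least
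$$\frac{\zeta N_m}{2n\delta_n^2}=\frac{N_m\beta_m}{2m\delta_n}\ge\frac m{2\delta_n}.$$

Suppose next that $b_m(\theta)>n^{-a}$. Take $i=1$ and $j=m+1$. Since $V_{m+1}\ge N_{m+1}>n$, the minimum is at least $n^{1-a}\ge n^a/\delta_n\ge m/\delta_n$. This proves (\ref{slope}).

\smallskip
{\it Step 4: the estimator.} Let $\widehat\gamma_n$ minimize $|T|$ on $[0,1]$. If $\gamma$ is the true parameter, then by (\ref{tight}) the event $\{|T_1(\gamma)|\le K,\ |T_\nu(\gamma)|\le K\}$ has probability tending to $1$ as $K\to\infty$, uniformly in $n$ and $\gamma$. On this event $|T(\widehat\gamma_n)-T(\gamma)|\le4K$. As $T_1$ and $T_\nu$ both increase, neither exceeds $5K$ between $\gamma$ and $\widehat\gamma_n$. Now (\ref{slope}) gives
$$|\widehat\gamma_n-\gamma|\le64Ke^{5K}\delta_n/m ,$$
and $m\to\infty$ with $n$. $\blacksquare$

\bigskip\noindent
{\bf The proof of Theorem 2(a).}

\medskip
Replacing $\psi$ by $\psi/M$, we may take $M=1$. Constants $C$ below do not depend on $x$, $n$, $\gamma$, $L$ or $\eta$. Put $\ell_n=\ln(n/k_n)$. For a level $x$ and $\gamma\in[\delta_n,1-\delta_n]$ let
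$$Z_n(\gamma)=\int_{x_0}^xe^{-|\Lambda(y,\gamma)-\ell_n|/4}\bigl(h_{\gamma-\delta_n}(y)-h_{\gamma+\delta_n}(y)\bigr)\,dy .$$
Given $X_{(n-k_n)}=q>x_0$, the conditional mean of $|R_n(\gamma,\theta)-1|$ is twice a total variation distance. It is therefore at most $2\min(1,\sqrt{k_n}\,H_q(\gamma,\theta))$. By (\ref{tight}), with probability tending to $1$ uniformly in $\gamma$, we have $q>x_0$ and $|\Lambda(q,\gamma)-\ell_n|\le1+\ln(1/p_*)$. Lemma 3 and monotonicity of $h_\theta$ in $\theta$ now give
\begin{equation}\label{RZ}
\sup_{|\theta-\gamma|\le\delta_n}E_\gamma|R_n(\gamma,\theta)-1|\le C\sqrt{k_n}\,Z_n(\gamma)+o(1)
\end{equation}
as $n\to\infty$, uniformly over $x$ and $\gamma$ with $\Lambda(x,\gamma)\ge4\ln n$. Here the last term of Lemma 3 contributes $O(n^{-1/4})$.

For large $L$, the set $\mathcal N(L)=\{2^i:\ i\in\mathbb N,\ L/8\le i\le L/4\}$ has at least $L/9$ elements. The difference $\ell_{2n}-\ell_n$ has a positive limit, and $\psi$ is slowly varying. Hence
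\begin{equation}\label{sum}
\sup_s\sum_{n\in\mathcal N(L)}e^{-|s-\ell_n|/4}\le C,\qquad\sqrt{k_n}\,\delta_n\le\frac C{\psi(L)}\quad\text{for }n\in\mathcal N(L).
\end{equation}

Fix $\eta\in(0,1)$. We shall remove from $[0,1]$ a set whose measure tends to $0$ as $x\to\infty$. For each remaining $\gamma$ we shall find $L\in[\Lambda(x,\gamma)/2,\Lambda(x,\gamma)]$ and $n\in\mathcal N(L)$ with
\begin{equation}\label{goal}
\sqrt{k_n}\,Z_n(\gamma)\le C\eta .
\end{equation}
This suffices. These $n$ tend to infinity with $x$, uniformly in $\gamma$. So, for a suitable constant $C'$ and every $N$, the set of $\gamma$ where the left side of (\ref{RZ}) exceeds $C'\eta$ for all $n\ge N$ lies in the removed set for all large $x$, and is null.

\smallskip
{\it The case $k_n\sim(\ln n)^\varepsilon$.} For each $L=2^j$, split the interval $\{\gamma:L\le\Lambda(x,\gamma)<2L\}$ into at most $\lceil L^{\varepsilon/2}/\eta\rceil$ cells on which the oscillation of $\Lambda(x,\cdot)$ is at most $\eta L^{1-\varepsilon/2}$. On $\mathcal N(L)$ we have $k_n\asymp L^\varepsilon$, so
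$$\delta^*:=\max_{n\in\mathcal N(L)}\delta_n\le CL^{-\varepsilon/2}/\psi(L).$$
Remove the points within $\delta^*$ of the ends of these cells. The total measure removed is at most
$$\frac C\eta\sum_{2^{j+1}>\Lambda(x,1)}\frac1{\psi(2^j)},$$
which tends to $0$ because the integral converges. For a remaining $\gamma$, (\ref{sum}) gives
$$\sum_{n\in\mathcal N(L)}Z_n(\gamma)\le C\bigl(\Lambda(x,\gamma-\delta^*)-\Lambda(x,\gamma+\delta^*)\bigr)\le C\eta L^{1-\varepsilon/2}.$$
The smallest term satisfies (\ref{goal}).

\smallskip
{\it The case $k_n\sim n^\varepsilon$.} Now $\delta_n$ varies greatly over $\mathcal N(L)$, so we choose $n$ before forming the cells. Use the intervals $\Gamma_m$ of (\ref{blocks}), with $L=m$. Fix $\gamma_m\in\Gamma_m$ and put
$$Y_n(\theta)=\int_{x_0}^xe^{-|\Lambda(y,\gamma_m)-\ell_n|/4}\,h_\theta(y)\,dy .$$
These functions are nonincreasing. By (\ref{sum}), the sum over $n\in\mathcal N(m)$ of their oscillations on $\Gamma_m$ is at most $C$. Choose $n=n(m)\in\mathcal N(m)$ for which the oscillation is at most $C/m$. Split $\Gamma_m$ into at most $1+C\sqrt{k_n}/(\eta m)$ cells on which the oscillation of $Y_n$ is at most $\eta/\sqrt{k_n}$, and remove the points within $\delta_n$ of their ends. The total measure removed is at most
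$$C\sum_{m\ge m_0(x)}\Bigl(\delta_{n(m)}+\frac1{\eta\,m\,\psi(m)}\Bigr).$$
This tends to $0$, since $\delta_{n(m)}$ is exponentially small in $m$ and the integral converges. By (\ref{mon}), $|\Lambda(y,\gamma)-\Lambda(y,\gamma_m)|\le1$ for $\gamma\in\Gamma_m$ and $y\le x$. So each remaining $\gamma$ satisfies
$$Z_n(\gamma)\le e^{1/4}\bigl(Y_n(\gamma-\delta_n)-Y_n(\gamma+\delta_n)\bigr)\le e^{1/4}\eta/\sqrt{k_n},$$
which is (\ref{goal}). $\blacksquare$

\bigskip\noindent
{\bf The proof of Theorem 2(b).}

\medskip
There is a positive $C^\infty$ function $\psi_1\sim\psi$ on $[0,\infty)$ with $s\psi_1'(s)/\psi_1(s)\to0$, and by Karamata's theorem
$$v(s):=1+\int_0^s\psi_1\sim s\psi(s)$$
(Bingham, Goldie and Teugels (1987), Theorem 1.8.2 and Proposition 1.5.8). Since $\int^\infty ds/v(s)=\infty$, the solution of $\lambda'=v(\lambda)$, $\lambda(0)=0$, exists on all of $[0,\infty)$. Put $\overline F(x,\gamma)=\exp(-\lambda(x-\gamma))$ for $x\ge\gamma$.

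The density is $\exp(-S(x-\gamma))$, where $S=\lambda-\ln v(\lambda)$. For large arguments $S''=v(\lambda)(v'(\lambda)-v''(\lambda))>0$, so M1--M3 hold for large $x_0$. Also $(1/\lambda')'=-v'(\lambda)/v(\lambda)\to0$, which is the von Mises condition for the Gumbel domain.

By translation take $\gamma=0$, and write $k=k_n$, $t=u\delta_n$, $u\ne0$. The variables $E_i=\lambda(X_{(n-i)})$, $0\le i\le k$, are the largest order statistics of a standard exponential sample. With probability tending to $1$ they all lie in $I_n=[\ell_n/2,\,2\ln n]$. Note that $\ell_n\asymp\ln n$. So while $\lambda\in[\ell_n/4,\,4\ln n]$, both $(\ln\lambda)'=v(\lambda)/\lambda$ and $(\ln\lambda')'=v'(\lambda)$ are uniformly equivalent to $\psi(\ln n)$. As $t\psi(\ln n)=u/\sqrt k\to0$, a shift of the argument by $t$ cannot take $\lambda$ from $I_n$ out of this larger interval. Hence the hazard ratio, as a function of $s=\lambda(y)\in I_n$, is
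$$\rho(s)=\frac{\lambda'(y-t)}{\lambda'(y)}=1-\frac u{\sqrt k}\bigl(1+e_n(s)\bigr),\qquad\sup_{I_n}|e_n|\to0 .$$
Put $e_n=0$ outside $I_n$. With probability tending to $1$,
\begin{align*}
\ln R_n(0,t)&=\sum_{i<k}\Bigl(\ln\rho(E_i)-\int_{E_k}^{E_i}(\rho(s)-1)\,ds\Bigr)\\
&=\frac u{\sqrt k}\sum_{i<k}(E_i-E_k-1)+\frac u{\sqrt k}\sum_{i<k}\Bigl(\int_{E_k}^{E_i}e_n(s)\,ds-e_n(E_i)\Bigr)-\frac{u^2}2+o(1).
\end{align*}
Given $E_k$, the differences $E_i-E_k$, taken in random order, are independent standard exponential variables. So the first term tends in distribution to $N(0,u^2)$. The summands of the second term have conditional mean zero by Fubini's theorem, and conditional variance at most $5\sup e_n^2$. That term therefore tends to $0$ in probability, which proves the normal limit.

Finally, $E_k=\ell_n+O_P(k^{-1/2})$ by (\ref{tight}), and $(\lambda^{-1})'=1/v$. This gives the last assertion with $c_n=\lambda^{-1}(\ell_n)$. $\blacksquare$

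\bigskip\noindent
{\bf The proof of Theorem 3.}

\medskip
Let $S'$ be the right derivative. Since $e^{-S}$ is integrable, we may increase $x_1$ so that $S\ge0$ and $S'>0$ on $[x_1,\infty)$. Put $I(x)=\int_{x_1}^x(S')^2e^{-S}$. The Fisher information $I(\infty)$ may be infinite, but we claim that
\begin{equation}\label{IS}
\liminf_{x\to\infty}I(x)/S(x)=0 .
\end{equation}
If $S'$ is bounded, so is $I$, and the claim is clear. Otherwise put $z_j=\sup\{x\ge x_1:S'(x)\le2^j\}$ for large $j$. These points are finite, tend to infinity, and satisfy
$$z_j-z_{j-1}\le2^{1-j}\bigl(S(z_j)-S(z_{j-1})\bigr).$$
Let $j_1<j_2<\dots$ be the indices with $S(z_j)-S(z_{j-1})\ge1$, and put $y_i=z_{j_i}$, $y_0=x_1$. The other indices contribute a finite amount to the divergent series $\sum(z_j-z_{j-1})$. Hence
$$\sum_i2^{-j_i}S(y_i)=\infty .$$
On the other hand $S(y_i)\ge i$, so $I(y_i)-I(y_{i-1})\le2^{j_i}e^{-S(y_{i-1})}\le2^{j_i}e^{1-i}$. Changing the order of summation, we get
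$$\sum_i2^{-j_i}I(y_i)\le2\sum_ie^{1-i}<\infty .$$
Comparison of the two series proves (\ref{IS}).

Let $x\to\infty$ along a sequence with $I(x)/S(x)\to0$, and put $n=\lfloor e^{S(x)}\rfloor$. On $[x_1,\infty)$ write $\varphi=e^{-S/2}=\varphi_1+\varphi_2$, where $\varphi_2=\min(\varphi,\varphi(x))$. Then $\int(\varphi_1')^2=I(x)/4$, while $\varphi_2$ is monotone with values in $[0,\varphi(x)]$. For large $x$ and $|t|\le M\delta_n$ it follows that
$$n\int_{x_1+1}^\infty\bigl(\varphi(y-t)-\varphi(y)\bigr)^2dy\le\frac{nt^2I(x)}2+2n|t|e^{-S(x)}\le\frac{M^2I(x)}{2\ln n}+2M\delta_n\to0 .$$
By translation we may take $\gamma=0$ and $\theta=t$. For fixed $K$, the level $z$ in Lemma 1 eventually exceeds $x_1+1$, because $k_n/n\to0$. So the lower limit in (\ref{test}) is at most $4/K$, and $K$ is arbitrary. $\blacksquare$

\section{References}
\begin{enumerate}
\item[\bf 1] Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation.} Cambridge University Press.
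\item[\bf 2] Di Tillio, A., Ottaviani, M., S{\o}rensen, P.N. (2021). Strategic sample selection. \emph{Econometrica} \textbf{89}, 911--953.
\item[\bf 3] Di Tillio, A., Ottaviani, M., S{\o}rensen, P.N. (2026). Information comparison of order statistics, with applications to auctions and voting. arXiv:2607.10435.
\item[\bf 4] Falk, M. (1995). LAN of extreme order statistics. \emph{Annals of the Institute of Statistical Mathematics} \textbf{47}, 693--717.
\item[\bf 5] de Haan, L., Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction.} New York: Springer.
\item[\bf 6] Hong, H., Shum, M. (2004). Rates of information aggregation in common value auctions. \emph{Journal of Economic Theory} \textbf{116}, 1--40.
\item[\bf 7] Janssen, A., Marohn, F. (1994). On statistical information of extreme order statistics, local extreme value alternatives, and Poisson point processes. \emph{Journal of Multivariate Analysis} \textbf{48}, 1--30.
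\item[\bf 8] Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics} \textbf{1}, 277--330.
\item[\bf 9] Milgrom, P.R. (1979). A convergence theorem for competitive bidding with differential information. \emph{Econometrica} \textbf{47}, 679--688.
\item[\bf 10] Osgood, W.F. (1898). Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy--Lipschitz'schen Bedingung. \emph{Monatshefte f\"ur Mathematik und Physik} \textbf{9}, 331--345.
\item[\bf 11] Rodionov, I. (2016). Discrimination between close hypotheses about Weibull and log-Weibull type distributions by the higher order statistics. arXiv:1606.08628.
\item[\bf 12] Rodionov, I. (2022). On discrimination between classes of distribution tails. arXiv:2202.11619.
\item[\bf 13] Rodionov, I. (2023). Location- and scale-free procedures for distinguishing between distribution tail models. arXiv:2301.03894.
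\item[\bf 14] Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. \emph{Annals of Mathematical Statistics} \textbf{43}, 113--122.
\end{enumerate}

\end{document}
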